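# Learning the Transplant Priority Index for One Organ Type Without a Model of Disease Progression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Lederer and Rabinowitz ranked lung transplant candidates by an index computed from a fitted Markov model of disease progression. We show that this index can be learned directly from registry records, at the minimax rate of ordinary regression, with no model for progression or for post-transplant survival.

The setting has one organ type, discrete periods, bounded lifetimes, and a risk of death that is bounded below in every period. Health need not be Markov. Transplant decisions in the registry must be ignorable, with probabilities that are bounded below and either known or estimated accurately enough.

If the index is a $\beta$-Hölder function of $d$ covariates, our estimator has mean squared error $O(n^{-2\beta/(2\beta+d)})$ from $n$ patients. The constants are polynomial in the number of periods, and a polynomial-time version loses only a logarithmic factor. On a Poisson waiting list receiving a mean of $\rho$ organs per period, the learned score attains a fraction $1-(2\rho)^{-1/2}$ of the Zou–Lederer–Rabinowitz upper bound on life gain, less $O(n^{-\beta/(2\beta+d)})$, at every list size and supply level. If the index has a bounded density, the learning term integrated over scarce supply levels falls to $O(n^{-2\beta/(2\beta+d)})$. These three powers of $n$ are optimal, the last for $\beta\ge1$.

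## 1. Introduction

### 1.1. The Priority Index

The Lung Allocation Score (LAS) combines two predictions: survival on the waiting list and survival after transplantation. Each is obtained by regression on many covariates. Neither accounts for the option of transplanting the same patient later.

Zou, Lederer and Rabinowitz (2020), hereafter ZLR, accounted for that option. They bounded the life gain of every fair allocation rule and showed that the optimal sets of states for transplantation are nested as organ supply varies. The nesting defines a priority index. In their simulations it increased average total life by 7.7% over the LAS.

Computing the index requires a transition law for the patient's entire health status. To obtain one, ZLR compressed the covariates into 16 states and treated these as Markov. Enlarging the state makes the Markov property more credible, but makes the transition law harder to estimate. ZLR also left open how far the index falls below their bound on a finite list, even when the model is correct.

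We ask whether the index can be estimated directly, like the regressions in the LAS, and how much life the estimated score delivers on a finite list.

### 1.2. Previous Studies

For a single treatment decision under a budget, the optimal priority is the conditional average treatment effect (Luedtke and van der Laan, 2016). With known treatment probabilities, this effect can be estimated at a rate governed by its own smoothness, however rough the two outcome regressions are; see Kennedy (2023). We prove the corresponding statement for a waiting list.

For sequential decisions, Murphy (2003) and Robins (2004) model only the contrasts between actions. In transplantation, the contrast between transplanting and waiting changes with organ supply, and it can be as irregular as the transition law even when the index is smooth. Direct policy search avoids modeling the contrast. Bagnell et al. (2003) and Zhao et al. (2015) search backward in time, as we do. Nie, Brunskill and Wager (2021) obtain root-$n$ regret for when-to-treat rules in classes of controlled complexity. These results concern one fixed objective for an individual patient. They do not estimate a ranking valid at all supply levels, or bound its performance when patients compete for organs.

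Our starting identity is the discrete-time representation of Bank and El Karoui (2004). Its connections with optimal stopping and singular control are developed by Bank and Föllmer (2003), and the running extremum of an index appears in Weber (1992). Nakhleh and Hou (2022) train neural indices by maximizing a value integrated over activation charges, and our loss is an integral of this kind. What we add is a two-sided quadratic bound on the loss, the resulting statistical theory, and guarantees for finite lists.

The ZLR index is a Whittle index. Standard proofs of asymptotic optimality for such indices assume a globally attracting fluid equilibrium (Weber and Weiss, 1990; Verloop, 2016). Hong et al. (2024) avoid that assumption by using a different policy. Arnosti et al. (2026) show that static priorities earn half of the omniscient reward in matching markets with known parameters and unchanging types. Zilberstein et al. (2026) train heart allocation rules on historical data and evaluate them empirically.

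### 1.3. Overview of Model and Results

We keep the Poisson arrivals and the objective of ZLR, and use discrete periods as in their data analysis. The finite Markov state is replaced by an arbitrary recorded history. We assume one organ type, bounded lifetimes, a positive lower bound on the risk of death per period, and an ignorable registry with decision probabilities bounded below.

The argument has three steps.

1. A patient's expected benefit equals the expected future peak of her index. This identity yields a loss whose excess risk is bounded above and below by squared errors in the index. Errors from successive periods add without being amplified.
2. Minimizing a weighted version of the loss gives an oracle inequality with a complexity term of order $1/n$. The registry may be a single interacting waiting list. No transition probability or survival curve is estimated.
3. A counting argument converts error in the score into lost life on a finite list. It requires no fluid limit or stability assumption.

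Section 2 gives the model, and Section 3 characterizes the index. Section 4 presents the estimator. Section 5 treats finite lists, and Section 6 gives the optimal rates. Proofs are in the Appendix.

## 2. The Waiting List and the Registry

**Patients.** Waiting time and life are measured in periods. Let $\mathcal F_s$ be the information in a patient's recorded history at the start of period $s$. Her lifetime without transplantation is a stopping time $D\in\{1,\dots,T\}$, and she can be transplanted in the periods $0\le s<D$. Transplantation in period $s$ gives residual life $R_s\in[0,B]$. Her history, $D$ and $(R_s)$ form her *counterfactual record*. On $\{s<D\}$, her expected gain is

$$
\tilde\mu_s=E(s+R_s-D\mid\mathcal F_s).
$$

The following is our only condition on disease progression. It is assumed throughout.

**Assumption 1.** For some $h>0$, $P(D=s+1\mid\mathcal F_s)\ge h$ on $\{s<D\}$ for every $s$.

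Put $\Lambda=(B+T)/h$. A *score* is a sequence $f=(f_0,\dots,f_{T-1})$, where $f_s$ is a function of the history at $s$ with values in $[-\Lambda,\Lambda]$. Write

$$
\|f\|_s^2=E(f_s^2;\,s<D),\qquad \|f\|^2=\sum_{s<T}\|f\|_s^2 .
$$

**The list.** In each calendar period, a Poisson$(\tau)$ number of patients join and a Poisson$(\rho)$ number of organs arrive. These counts and the patients' i.i.d. counterfactual records are mutually independent. The list starts empty. Organs are used in their period of arrival or lost. The *supply level* is $p=\rho/\tau$.

An allocation rule may use the arrivals and recorded histories to date, and independent randomization. It may leave organs unused. Let $\sigma$ be a patient's waiting time at transplantation, with $\sigma=\infty$ if she is never transplanted. For a patient-level quantity $V$, let $\langle V\rangle_J$ be its expected sum over the patients joining in the first $J$ periods, divided by $\tau J$. The *average life gain* of the rule is

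$$
G=\liminf_{J\to\infty}\big\langle(\sigma+R_\sigma-D)\,I(\sigma<\infty)\big\rangle_J .
$$

The rule defined by a score $f$ gives each period's organs to the waiting patients with the highest positive scores, breaking ties by lottery. Its gain is denoted by $G(f;\tau,\rho)$.

**The registry.** The data concern $n$ earlier patients, independent of the new list. Their counterfactual records are i.i.d. with the same law as above. Each patient faces one transplant decision per period until transplantation or death. Let $A$ be her period of transplantation, with $A=D$ if she dies on the list. We observe her history up to that time, and $R_A$ if she is transplanted.

List all the decisions in the registry in sequence, with the subject of each decision determined by what precedes it.

**Assumption 2.** Given all counterfactual records and everything preceding the decision, patient $k$ is transplanted in her period $t$ with probability $\lambda_{k,t}$, which depends only on information then available. With $q_{k,t}=\prod_{u<t}(1-\lambda_{k,u})$, every decision satisfies

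$$
q_{k,t}\lambda_{k,t}\ge\omega,\qquad q_{k,t}(1-\lambda_{k,t})\ge\omega
$$

for a constant $\omega>0$.

These are sequential ignorability and positivity. The probabilities may depend on other patients and on earlier allocations. Positivity does not force exponentially large weights: $\lambda_{k,t}=1/(T+1)$ permits $\omega=1/\{e(T+1)\}$.

Let $\pi_k$ be the product of the probabilities of the decisions actually made for patient $k$. It equals $q_{k,A}\lambda_{k,A}$ if she is transplanted and $q_{k,D}$ otherwise. Let $\hat\pi_k>0$ be any estimate of it, possibly computed from the same data, and put

$$
w_n^2=E\Big[\frac1n\sum_{k=1}^n(\pi_k/\hat\pi_k-1)^2\Big].
$$

Known probabilities give $w_n=0$.

## 3. Characterizing the Index

### 3.1. The Index and the Upper Bound

The *future peak* of a score is

$$
M_s(f)=\max_{s\le t<D}f_t,
$$

with $M_s(f)=-\infty$ for $s\ge D$. The next statement is the Bank–El Karoui representation in our setting. We include its short proof.

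**Proposition 3.1.** *There is a score $\varphi$, unique almost surely on each event $\{s<D\}$, such that*

$$
\tilde\mu_s=E\{M_s(\varphi)\mid\mathcal F_s\}\quad\text{on }\{s<D\}.\tag{1}
$$

*If a transplant is charged $c$ units of life, it is optimal to transplant in the first period with $\varphi_s>c$. Immediate transplantation is strictly better than waiting exactly when $\varphi_s>c$.*

Thus $\varphi_s$ is the penalty at which a state enters the allocable set. In a finite Markov model it gives the ZLR ranking. We call $\varphi$ *the index*.

For a score $f$, define

$$
U_f(p)=\int_0^\infty\min\{p,\,P(M_0(f)>c)\}\,dc=\min_{c\ge0}\big\{cp+E(M_0(f)-c)^+\big\}.\tag{2}
$$

The minimum is attained at $c_f(p)=\inf\{c\ge0:P(M_0(f)>c)\le p\}$. Write $U=U_\varphi$.

**Proposition 3.2.** *The value $U(p)$ is the largest expected gain of a randomized stopping rule that transplants a patient with probability at most $p$. Every allocation rule satisfies $G\le U(p)$.*

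This is the ZLR upper bound, extended to arbitrary histories.

A simple index does not require simple dynamics. For example, suppose that $E(R_s\mid\mathcal F_s)=\mu$ is fixed at listing, and that the hazard $h_s=P(D=s+1\mid\mathcal F_s)$ is nondecreasing along each path. Since $E(1/h_{D-1}\mid\mathcal F_s)=E(D-s\mid\mathcal F_s)$, equation (1) gives

$$
\varphi_s=\mu-1/h_s,
$$

whatever the transition law. More generally, fix any dynamics satisfying Assumption 1. Every score $f$ with values in $[0,B-T]$ is then the index of some model, namely the one with $R_s=D-s+M_s(f)$.

### 3.2. A Loss Function for the Index

For $s\le t<D$, let $L_{s,t}(f)=\max_{s\le u\le t}f_u$, and set $L_{s,s-1}(f)=0$. On $\{s<D\}$ define

$$
\ell_s(f)=\tfrac12M_s(f)^2+D\,M_s(f)-\sum_{t=s}^{D-1}(t+R_t)\{L_{s,t}(f)-L_{s,t-1}(f)\}.\tag{3}
$$

Set $\ell_s(f)=0$ on $\{D\le s\}$. The excess risk

$$
\mathcal E_s(f)=E\{\ell_s(f)-\ell_s(\varphi)\}
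$$

depends only on $f_s,\dots,f_{T-1}$, and $\mathcal E_T=0$.

**Theorem 3.3.** *Under Assumption 1, every score $f$ and every $s<T$ satisfy*

$$
\frac h2\,E\sum_{t=s}^{D-1}\{L_{s,t}(f)-L_{s,t}(\varphi)\}^2\ \le\ \mathcal E_s(f)\ \le\ \mathcal E_{s+1}(f)+\frac12\|f-\varphi\|_s^2 .\tag{4}
$$

*In particular, $\|f-\varphi\|_s^2\le2\mathcal E_s(f)/h$.*

To interpret the loss, consider transplanting when $f$ first exceeds $c$. The excess risk is the regret of this rule at charge $c$, integrated over $c$. When $T=1$, (3) is least squares up to a term free of $f$.

The lower bound in (4) will control the variance of the empirical loss. The upper bound has coefficient one on $\mathcal E_{s+1}$. By comparison, solving (1) backward with estimated later scores gives an immediate error bound that grows by a factor of order $1/h$ in every period.

## 4. Allocation Strategy

Each registry patient reveals either one term of the sum in (3) or the two terms outside it. Her weighted loss is

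$$
\hat\ell_{k,s}(f)=\frac1{\hat\pi_k}\times
\begin{cases}
-(A+R_A)\{L_{s,A}(f)-L_{s,A-1}(f)\},& s\le A<D,\\[2pt]
\tfrac12M_s(f)^2+D\,M_s(f),& s<A=D,\\[2pt]
0,&\text{otherwise.}
\end{cases}
$$

For each $s$, choose a finite class $\mathcal C_s$ of functions of the history at $s$, with values in $[-\Lambda,\Lambda]$. Let $\mathcal C=\prod_s\mathcal C_s$.

**Algorithm 1 (learning the priority ranking).**

1. For $s=T-1,\dots,0$, choose
$$
\hat f_s\in\arg\min_{g\in\mathcal C_s}\ \sum_{k=1}^n\hat\ell_{k,s}(g,\hat f_{s+1},\dots,\hat f_{T-1}).
$$
2. Allocate organs according to the score $\hat f$.

The algorithm uses neither $\tau$ nor $\rho$. In $\mathcal E_s(\hat f)$, $\|\hat f-\varphi\|$ and $G(\hat f;\tau,\rho)$, the fitted score is held fixed. An outer expectation averages over the registry.

**Theorem 4.1.** *Under Assumptions 1 and 2,*

$$
E\max_s\mathcal E_s(\hat f)\le2\min_{f\in\mathcal C}\|f-\varphi\|^2+\frac{600\,\Lambda^2T^4}{h\,\omega^2}\Big\{\frac{\log(3T|\mathcal C|)}n+2w_n^2\Big\}.\tag{5}
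$$

*Consequently, $E\|\hat f-\varphi\|^2$ is at most $2T/h$ times the right side of (5).*

The index need not belong to $\mathcal C$. If the candidates omit relevant parts of the history, the cost appears only through the approximation term. No term involves the dimension of the history, the transition law or the regularity of post-transplant survival.

## 5. Life Gain on a Finite List

For independent Poisson$(\rho)$ variables $N$ and $N'$, put

$$
\kappa_\rho=\frac{E(N-N')^+}{\rho}\le\frac1{\sqrt{2\rho}} .
$$

The inequality follows from symmetry and the Cauchy–Schwarz inequality.

**Theorem 5.1.** *Under Assumption 1, for every score $f$ and all $0<\rho\le\tau$,*

$$
G(f;\tau,\rho)\ge(1-\kappa_\rho)\,U(\rho/\tau)-2\|f-\varphi\| .
$$

*For each such $\rho$ and $\tau$, there is a model in which no allocation rule exceeds $(1-\kappa_\rho)U(\rho/\tau)$ and $U(\rho/\tau)>0$.*

ZLR estimated $\rho=104$ organs per 30-day period. At that rate, the true index attains at least 93% of the upper bound on life gain in every model of Section 2.

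The reason is that, by (1), a transplant may be credited with the recipient's future peak index. A patient transplanted before her index reaches a level $c$ is then credited just as if the rule had waited. Early transplants therefore do not have to be tracked through the dynamics of the list.

The cost of estimation is quadratic when the index is not concentrated near ties. Consider the condition

$$
\sum_sP(s<D,\ \varphi_s\in[a,b])\le\gamma(b-a)\quad\text{for all }a\le b.\tag{6}
$$

Let $p^*=P(M_0(\varphi)>0)$. Organs are *scarce* at the supply levels $p<p^*$, where $U$ is strictly increasing.

**Theorem 5.2.** *Under Assumption 1 and (6), for every score $f$ and every $\tau>0$,*

$$
\int_0^{p^*}\{U(p)-G(f;\tau,p\tau)\}\,dp\le\frac{2\Lambda}{h\sqrt\tau}+24\gamma\|f-\varphi\|^2 .
$$

## 6. Optimal Rates

Let $X_s\in[0,1]^d$ be a specified summary of the history at $s$. It need not be Markov. For $\beta>0$ and $C_0\ge1$, let $\mathcal H$ be the Hölder ball of order $\beta$ and radius $C_0$ on $[0,1]^d$. Its members have derivatives up to order $\lceil\beta\rceil-1$ bounded by $C_0$. The derivatives of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$. Suppose that

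$$
\varphi_s=g_s(X_s)\ \text{ on }\{s<D\},\qquad g_s\in\mathcal H,\quad 0\le s<T.\tag{7}
$$

**Theorem 6.1.** *Suppose Assumptions 1 and 2 and (7) hold, and $n\ge2$. Put $r_n=n^{-\beta/(2\beta+d)}+w_n$. For classes $\mathcal C_s$ chosen using only $n,\beta,d,C_0$ and $\Lambda$, Algorithm 1 has the following properties.*

*(a) $E\|\hat f-\varphi\|^2\le Cr_n^2$.*

*(b) For all $0<\rho\le\tau$,*

$$
E\,G(\hat f;\tau,\rho)\ge(1-\kappa_\rho)U(\rho/\tau)-Cr_n .
$$

*(c) If (6) also holds, then for every $\tau>0$,*

$$
E\int_0^{p^*}\{U(p)-G(\hat f;\tau,p\tau)\}\,dp\le\frac{2\Lambda}{h\sqrt\tau}+C\gamma r_n^2 .
$$

*For fixed $\beta,d,C_0$, the constant $C$ is polynomial in $T,B,1/h$ and $1/\omega$. With another choice of classes, the algorithm uses a number of arithmetic operations polynomial in $n$ and $T$, and (a)–(c) hold with $r_n=(\log n/n)^{\beta/(2\beta+d)}+w_n$.*

These powers of $n$ cannot be improved, even by a method that knows the dynamics and chooses a different rule at each supply level.

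**Theorem 6.2.** *Let $B\ge2$, $h\le1$ and $\omega\le1/2$. Consider the models satisfying Assumptions 1 and 2 and (7), with known registry probabilities. There are constants $c_0,\gamma_0>0$, depending only on $\beta$ and $d$, such that the following hold for all $n$ and $\tau$.*

*(a) Every estimator has $E\|\hat f-\varphi\|^2\ge c_0n^{-2\beta/(2\beta+d)}$ in some model.*

*(b) Every method of choosing an allocation rule from the registry has $E\{U(1/2)-G\}\ge c_0n^{-\beta/(2\beta+d)}$ at supply level $1/2$ in some model.*

*(c) If $\beta\ge1$ and $\gamma\ge\gamma_0$, every such method has $E\int_0^{p^*}\{U(p)-G\}\,dp\ge c_0n^{-2\beta/(2\beta+d)}$ in some model that also satisfies (6).*

The lower bounds use patients who all live for one period. Thus unknown, non-Markov disease progression leaves the exponents equal to those of the problem with no progression at all.

## 7. Concluding Remarks

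Under our assumptions, the ZLR index can be treated as a regression target. A researcher specifies a class of scores, fits it to the registry, and obtains one ranking for all supply levels. The life lost on the resulting list is bounded by a term for random arrivals and a term for error in the score.

Several limitations remain. The constants in (5) are too large to give a useful numerical guarantee at present registry sizes, and we have not analyzed UNOS data. Positivity can fail when a registry follows a strict ranking. Our polynomial-time guarantee is for fixed dimension and smoothness; for general classes the minimization need not be convex. Finally, the results do not cover continuous waiting time or organ types whose benefits differ between recipients.

## Appendix: Proofs of Main Technical Results

Write $M_s=M_s(\varphi)$. Terms multiplied by $I(\sigma<\infty)$ are zero when $\sigma=\infty$.

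### Proof of Propositions 3.1 and 3.2

We construct $\varphi$ backward. Suppose its later coordinates are defined and lie in $[B-\Lambda,B]$. On $\{s<D\}$, use a regular conditional law to define

$$
H_s(u)=E\{\max(u,M_{s+1})\mid\mathcal F_s\}.
$$

Since $M_{s+1}=-\infty$ with conditional probability at least $h$, all difference quotients of $H_s$ lie in $[h,1]$. Hence $H_s(u)=\tilde\mu_s$ has a unique root $\varphi_s$, which is $\mathcal F_s$-measurable. This equation is (1). Moreover, $\varphi_s\le\tilde\mu_s\le B$ and

$$
-T\le\tilde\mu_s\le B-h(B-\varphi_s).
$$

Thus $\varphi_s\in[B-\Lambda,B]$, which completes the induction.

For any randomized stopping rule $\sigma$, summing (1) over the events $\{\sigma=t\}$ gives

$$
E\{(\sigma+R_\sigma-D)I(\sigma<\infty)\}=E\{M_\sigma I(\sigma<\infty)\}.\tag{8}
$$

If $\sigma\ge s$, this also holds conditionally on $\mathcal F_s$. Because $M_\sigma\le M_s$, the net gain at charge $c$ is then at most $E\{(M_s-c)^+\mid\mathcal F_s\}$. The first passage of $\varphi$ above $c$ attains this value: it occurs exactly when $M_s>c$, and then $M_\sigma=M_s$.

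The advantage of transplanting at $s$ over waiting optimally is therefore

$$
\tilde\mu_s-c-E\{(M_{s+1}-c)^+\mid\mathcal F_s\}=H_s(\varphi_s)-H_s(c).
$$

It is positive exactly when $\varphi_s>c$. This proves Proposition 3.1.

By (8), for $c\ge0$ every stopping rule has gain at most $E(M_0-c)^++cP(\sigma<\infty)$. Take $c=c_\varphi(p)$. If $c=0$, first passage above zero is feasible and attains $U(p)$. If $c>0$, mix the first passages into $(c,\infty)$ and $[c,\infty)$ so that $P(\sigma<\infty)=p$. This mixture attains $U(p)$.

On the list, a patient's event $\{\sigma=t\}$ depends only on her history at $t$ and on variables independent of her record. Thus (8) also holds with $\langle\cdot\rangle_J$ in place of $E$. Patients joining by period $J$ use only organs arriving by period $J+T$, so

$$
\langle I(\sigma<\infty)\rangle_J\le p(1+T/J).\tag{9}
$$

The same upper bound now gives $G\le U(p)$. ∎

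### Proof of Theorem 3.3

Work on $\{s<D\}$. Let $\sigma(c)$ be the first $t\in\{s,\dots,D-1\}$ with $f_t>c$, and let $\sigma(c)=\infty$ if there is none. Put $Y_t=t+R_t-D$.

Within $[-\Lambda,\Lambda]$, the set of $c$ with $\sigma(c)=s$ has length $f_s+\Lambda$. For $t>s$, the set with $\sigma(c)=t$ has length $L_{s,t}(f)-L_{s,t-1}(f)$. Therefore

$$
\int_{-\Lambda}^{\Lambda}(Y_{\sigma(c)}-c)I(\sigma(c)<\infty)\,dc=-\ell_s(f)+\Lambda Y_s+\tfrac12\Lambda^2 .
$$

Define

$$
r_s(c)=(M_s-c)^+-(M_{\sigma(c)}-c)I(\sigma(c)<\infty),
$$

with $r_s(c)=0$ on $\{D\le s\}$. This quantity is nonnegative, and it vanishes when $f=\varphi$. By (8),

$$
\mathcal E_s(f)=E\int_{-\Lambda}^{\Lambda}r_s(c)\,dc.\tag{10}
$$

For the lower bound, $M_{\sigma(c)}\le M_s$ implies

$$
r_s(c)\ge(M_s-c)\{I(M_s>c)-I(M_s(f)>c)\}.
$$

The right side integrates to $\frac12\{M_s(f)-M_s\}^2$. Put $\Delta_t=L_{s,t}(f)-L_{s,t}(\varphi)$, which is $\mathcal F_t$-measurable on $\{t<D\}$. Since $M_s(f)-M_s=\Delta_{D-1}$, Assumption 1 gives

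$$
2\mathcal E_s(f)\ge\sum_{t\ge s}E(\Delta_t^2;\,D=t+1)\ge h\sum_{t\ge s}E(\Delta_t^2;\,t<D).
$$

For the upper bound, let $v=\max(\varphi_s,M_{s+1})-\max(c,M_{s+1})$. Then $|v|\le|\varphi_s-c|$, and

$$
\begin{aligned}
(M_s-c)^+&=(M_{s+1}-c)^++I(\varphi_s>c)\,v,\\
(M_{\sigma(c)}-c)I(\sigma(c)<\infty)&=(M_{s+1}-c)^++I(f_s>c)\,v-I(f_s\le c)\,r_{s+1}(c).
\end{aligned}
$$

Subtracting gives

$$
r_s(c)\le r_{s+1}(c)+|\varphi_s-c|\,\big|I(\varphi_s>c)-I(f_s>c)\big| .
$$

The last term integrates to $\frac12(f_s-\varphi_s)^2$, and (10) completes the proof. ∎

### Proof of Theorem 4.1

Put

$$
\hat{\mathcal E}_s(f)=\frac1n\sum_k\{\hat\ell_{k,s}(f)-\hat\ell_{k,s}(\varphi)\},\qquad e_k=\frac{\pi_k}{\hat\pi_k}-1,\qquad K=\frac{36\Lambda^2T^2}{h\omega^2}.
$$

Steps 1–3 show that, for fixed $s$, $f$ and $|\theta|\le1/K$,

$$
E\exp\Big[n\theta\{\hat{\mathcal E}_s(f)-\mathcal E_s(f)\}-n\theta^2K\mathcal E_s(f)-2\sum_ke_k^2\Big]\le1.\tag{11}
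$$

*Step 1: one counterfactual record.* On $\{s<D\}$, use $\Delta_t$ from the preceding proof, with $\Delta_t=0$ for $t<s$. Define

$$
a_t=-(t+R_t)(\Delta_t-\Delta_{t-1})\quad(0\le t<D),\qquad a_D=\Delta_{D-1}\Big\{D+\frac{M_s(f)+M_s}2\Big\}.
$$

On $\{D\le s\}$, set every $a_t$ to zero. The full loss difference is $\xi=\ell_s(f)-\ell_s(\varphi)=\sum_{t\le D}a_t$. The observed loss difference is $a_A/\hat\pi$.

Let $\alpha=\sum_{t\le D}|a_t|$. Since $B+T\le\Lambda$, we have $\alpha\le3\Lambda\sum_t|\Delta_t|$. The bound $|\Delta_t|\le2\Lambda$, the Cauchy–Schwarz inequality and (4) give

$$
\alpha\le6\Lambda^2T,\qquad E\alpha^2\le18\Lambda^2T\,\mathcal E_s(f)/h.
$$

With $y=|\theta|\alpha\sqrt T/\omega$, it follows that

$$
|\theta\xi|\le y\le\tfrac12,\qquad 2Ey^2\le\theta^2K\mathcal E_s(f).\tag{12}
$$

*Step 2: the allocation decisions.* Condition on all counterfactual records, which fixes the $a_t$. Let $b_t=\sum_{u=t}^Da_u$. Give each patient a running value that starts at $b_0=\xi$ and equals $b_t/q_t$ just before her decision in period $t$. That decision changes the value to

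$$
\frac{a_t}{q_t\lambda_t}\ \text{ if she is transplanted},\qquad\frac{b_{t+1}}{q_t(1-\lambda_t)}\ \text{ otherwise}.
$$

By Assumption 2, the change has conditional mean zero, and its two possible values differ by at most $\alpha/\omega$. The final value is $a_A/\pi$.

Each patient faces at most $T$ decisions. Applying Hoeffding's lemma successively to all decisions in the registry yields

$$
E\Big[\exp\Big(\theta\sum_k\frac{a_{k,A_k}}{\pi_k}\Big)\,\Big|\,\text{records}\Big]\le\exp\sum_k\Big(\theta\xi_k+\frac{y_k^2}8\Big).
$$

*Step 3: estimated weights and sampling.* For every realization,

$$
\Big|\theta a_{k,A_k}\Big(\frac1{\hat\pi_k}-\frac1{\pi_k}\Big)\Big|\le|e_k|\,y_k\le2e_k^2+\frac{y_k^2}8 .
$$

The counterfactual records are i.i.d., so Step 2 gives

$$
E\exp\Big\{n\theta\hat{\mathcal E}_s(f)-2\sum_ke_k^2\Big\}\le\big\{E\exp(\theta\xi+y^2/4)\big\}^n .
$$

By (12), $x=\theta\xi+y^2/4$ satisfies $|x|\le9y/8\le1$. Hence $e^x\le1+x+x^2\le1+\theta\xi+2y^2$. Taking expectations and using (12) proves (11).

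*Step 4: backward induction.* Let $\eta=1/(2T+1)$ and

$$
\zeta=\max_{s<T,\ f\in\mathcal C}\big\{|\hat{\mathcal E}_s(f)-\mathcal E_s(f)|-\eta\,\mathcal E_s(f)\big\}^+ .
$$

Summing (11) over $s$, $f$ and $\theta=\pm\eta/K$ gives

$$
E\exp\Big(\frac{n\eta\zeta}K-2\sum_ke_k^2\Big)\le1+2T|\mathcal C| .
$$

By Jensen's inequality,

$$
E\zeta\le3TK\Big\{\frac{\log(3T|\mathcal C|)}n+2w_n^2\Big\}.\tag{13}
$$

Let $f^\circ$ minimize $\|f-\varphi\|$ over $\mathcal C$. At period $s$, compare $\hat f_s$ with $f^\circ_s$, keeping the later fitted coordinates. The definition of $\zeta$ and the upper bound in (4) give

$$
(1-\eta)\mathcal E_s(\hat f)\le(1+\eta)\big\{\mathcal E_{s+1}(\hat f)+\tfrac12\|f^\circ-\varphi\|_s^2\big\}+2\zeta .
$$

Since $(1+\eta)/(1-\eta)=1+1/T$, iteration yields

$$
\max_s\mathcal E_s(\hat f)\le e\big\{\tfrac12\|f^\circ-\varphi\|^2+2T\zeta\big\}.
$$

Now (13) and $216e<600$ give (5). The final assertion follows from Theorem 3.3. ∎

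### Proof of Theorem 5.1

Fix $c\ge0$. Say that a patient *crosses* $c$ in the first period in which her counterfactual score $f_s$ exceeds $c$. Let $N_j$ count the patients who cross in calendar period $j$, whether or not they have already been transplanted. Let $O_j$ count that period's organs. For $j\ge T$, $N_j$ is Poisson with mean $\tau P(M_0(f)>c)$ and is independent of $O_j$.

Call a transplant *good* if $M_\sigma(f)>c$. We claim that, on every path, at least

$$
\sum_{j\le J}\min(N_j,O_j)
$$

good transplants occur in the first $J$ periods.

Suppose $V_j$ of the $N_j$ patients were transplanted before period $j$. Those transplants are good, and they were made at scores at most $c$. The other $N_j-V_j$ patients are waiting with scores above $c$. Hence period $j$ has at least $\min(N_j-V_j,O_j)$ transplants at scores above $c$, and these are also good.

No transplant is counted twice, because each patient crosses at most once and the two kinds of transplant lie on opposite sides of $c$. Finally, $V_j+\min(N_j-V_j,O_j)\ge\min(N_j,O_j)$. This proves the claim.

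The function $\lambda\mapsto E\min\{\mathrm{Poisson}(\lambda),O_j\}$ has derivative $P\{\mathrm{Poisson}(\lambda)<O_j\}$, so it is increasing and concave. It equals zero at $0$ and $(1-\kappa_\rho)\rho$ at $\rho$. It is therefore at least $(1-\kappa_\rho)\min(\lambda,\rho)$.

Every recipient has $M_\sigma(f)>0$. Integrating the claim over $c\ge0$ thus gives, for $J\ge T$,

$$
\langle M_\sigma(f)I(\sigma<\infty)\rangle_J\ge(1-T/J)(1-\kappa_\rho)U_f(p).\tag{14}
$$

Let $\bar\delta=\max_{s<D}|f_s-\varphi_s|$. Then $E\bar\delta\le\|f-\varphi\|$, and $|M_s(f)-M_s|\le\bar\delta$ for all $s<D$. By (8) and (14), $G\ge(1-\kappa_\rho)U_f(p)-E\bar\delta$. By (2), $U_f(p)\ge U(p)-E\bar\delta$. This proves the inequality.

For sharpness, take $D=1$. Give a fraction $p$ of patients a known gain of one, and the rest a gain of zero. Then $U(p)=p$, while every rule gains at most $E\min(N,N')/\tau=(1-\kappa_\rho)p$. ∎

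### Proof of Theorem 5.2

Fix $p$ and put $c=c_f(p)$. Let $\sigma$ be generated by the rule with score $f$. Define $u_J=p-\langle I(\sigma<\infty)\rangle_J$, which is at least $-pT/J$ by (9). For $g\in\{f,\varphi\}$, put

$$
\begin{aligned}
r(g)&=(M_0(g)-c)^+-(M_\sigma(g)-c)I(\sigma<\infty)\ \ge0,\\
z_s(g)&=(g_s-c)^+I(s<\sigma\wedge D)+(c-g_s)^+I(\sigma=s).
\end{aligned}
$$

Equations (2), (8) and (14), with $U_f(p)\le p\Lambda$, give

$$
\langle r(f)\rangle_J+cu_J\le\kappa_\rho p\Lambda+o(1),\qquad U(p)-G\le\limsup_J\{\langle r(\varphi)\rangle_J+cu_J\}.\tag{15}
$$

We connect $r(\varphi)$ with $r(f)$ through three comparisons.

First, $r(\varphi)\le\sum_sz_s(\varphi)$. This is immediate when $\sigma=\infty$. Otherwise it follows from

$$
(M_0-c)^+\le\sum_{s<\sigma}(\varphi_s-c)^++(M_\sigma-c)^+
$$

and $M_\sigma\ge\varphi_\sigma$.

Second, $r(f)\ge z_s(f)$ on $\{D=s+1\}$. Indeed, on this event $s<\sigma$ implies $\sigma=\infty$, and $\sigma=s$ implies $M_\sigma(f)=f_s$. The variable $z_s(f)$ depends on the patient's record only through her history at $s$. Assumption 1 therefore gives

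$$
\langle r(f)\rangle_J\ge h\sum_s\langle z_s(f)\rangle_J .
$$

Third, with $\delta_s=|f_s-\varphi_s|$,

$$
z_s(\varphi)\le2z_s(f)+2\delta_sI(s<D,\ |\varphi_s-c|\le2\delta_s).
$$

This holds because, when $|\varphi_s-c|>2\delta_s$, the number $f_s-c$ has the same sign as $\varphi_s-c$ and at least half its magnitude.

Combine these comparisons with (15), using $u_J\ge-o(1)$ and $\kappa_\rho p\le\tau^{-1/2}$. We obtain

$$
U(p)-G\le\frac{2\Lambda}{h\sqrt\tau}+2W(c_f(p)),\qquad W(c)=\sum_sE(\delta_s;\ s<D,\ |\varphi_s-c|\le2\delta_s).\tag{16}
$$

It remains to integrate $W$. Let $(F,\Phi)$ be an independent copy of $(M_0(f),M_0(\varphi))$. Put $\delta'=|F-\Phi|$ and $S=\{F>0\}\cup\{\Phi>0\}$. Then $P(S)\ge p^*$ and $E\delta'^2\le\|f-\varphi\|^2$.

The function $c_f$ is the upper quantile function of $F^+$, and $F^+=0$ outside $S$. Hence

$$
\int_0^{p^*}W(c_f(p))\,dp\le\int_0^{P(S)}W(c_f(p))\,dp=E\{W(F^+);S\}.
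$$

On $S$ we have $|F^+-\Phi|\le\delta'$. Splitting according to whether $\delta_s\ge\delta'$ bounds the last expectation by

$$
\sum_sE(\delta_s;\ s<D,\ |\varphi_s-\Phi|\le3\delta_s)+\sum_sE(\delta';\ s<D,\ |\varphi_s-\Phi|\le3\delta').
$$

By (6), $\Phi$ has a density bounded by $\gamma$, so the first sum is at most $6\gamma\|f-\varphi\|^2$. Conditioning on $(F,\Phi)$ and applying (6) bounds the second by $6\gamma E\delta'^2$. Integrating (16) completes the proof. ∎

### Proof of Theorem 6.1

For $\varepsilon\le1$, the ball $\mathcal H$ has a uniform $\varepsilon$-net whose logarithmic size is $O(\varepsilon^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\varepsilon=n^{-\beta/(2\beta+d)}$. Let $\mathcal C_s$ consist of the members of this net, truncated to $[-\Lambda,\Lambda]$ and evaluated at $X_s$. Then

$$
\min_{f\in\mathcal C}\|f-\varphi\|^2\le T\varepsilon^2,\qquad n^{-1}\log(3T|\mathcal C|)=O(T\varepsilon^2).
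$$

Theorem 4.1 gives (a). Theorems 5.1 and 5.2 then give (b) and (c).

For the computational statement, divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. On each cube, allow any polynomial of degree less than $\beta$, expanded about the center, with coefficients in $m^{-\beta}\mathbb Z\cap[-C_0,C_0]$. Truncate to $[-\Lambda,\Lambda]$. Taylor's theorem gives approximation error $O(m^{-\beta})$, and $\log|\mathcal C_s|=O(m^d\log n)$. Theorem 4.1 gives the stated rate.

At period $s$, each patient's loss depends on the candidate $g$ only through $g(X_s)$. The minimization therefore separates over the cubes. Each cube has $n^{O(1)}$ candidates, so exhaustive search within the cubes takes polynomially many operations. ∎

### Proof of Theorem 6.2

We use Assouad's method (see Tsybakov, 2009). Take $D=1$, let the history consist of $X=X_0$, and let the registry transplant each patient independently with probability $1/2$. Given $X$, let $R_0-1$ be Bernoulli with mean $g(X)$. Then $\varphi_0=g(X)$.

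Let $X$ be uniform on $Q\cup Q'$, where $Q=[0,1/3]^d$ and $Q'=Q+(2/3,0,\dots,0)$. Fix a smooth function $\chi$ equal to $x_1$ on $Q$ and to $x_1-2/3$ on $Q'$. Put $\bar g=1/2+b\chi$, where $b\ge0$ is small.

Let $m=\lceil n^{1/(2\beta+d)}\rceil$ and $\varepsilon=am^{-\beta}$, where $a>0$ is small. Divide $Q$ into $m^d$ equal cubes. Fix a nonzero smooth function $\psi$ with values in $[0,1]$, supported inside the unit cube. Let $\psi_j$ be its rescaled copy on the $j$th cube, minus the translate of that copy in $Q'$. For $\nu\in\{-1,1\}^{m^d}$, define

$$
g_\nu=\bar g+\varepsilon\sum_j\nu_j\psi_j,\qquad\Psi=\sum_j|\psi_j| .
$$

For small $a$ and $b$, every $g_\nu$ belongs to $\mathcal H$ and takes values in $[1/4,3/4]$. In particular, $p^*=1$. The numbers $E\Psi(X)$ and $E\Psi(X)^2$ are positive and do not depend on $m$.

Changing one sign exchanges values between two paired cubes. The law of $g_\nu(X)$, and hence $c(p)=c_\varphi(p)$, is therefore the same for all $\nu$. The registry laws before and after the change have Kullback–Leibler divergence $O(n\varepsilon^2m^{-d})=O(a^2)$. For small $a$, their total variation distance is at most $1/2$.

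Now suppose a loss is a sum of nonnegative terms, the $j$th depending on $\nu$ only through $\nu_j$. Suppose also that, for every decision, the two values of the $j$th term sum to at least $d_j$. Pairing the sign vectors that differ in coordinate $j$ shows that the risk, averaged over $\nu$, is at least $\frac14\sum_jd_j$.

For squared error we may take $d_j=2\varepsilon^2E\psi_j(X)^2$. This proves (a).

For allocation, fix $J$, $p$ and the registry. Let $v(x)\in[0,1]$ be the average probability that a new patient with $X=x$, joining in the first $J$ periods, is transplanted. It does not depend on $\nu$, because the law of the new histories does not. Since $Ev(X)\le p$, (2) gives, with $c=c(p)$,

$$
U(p)-E\{g_\nu(X)v(X)\}\ge E\big[(g_\nu-c)^+(1-v)+(c-g_\nu)^+v\big].
$$

Split the right side over the pairs of cubes. At a point of the $j$th pair, its integrands for the two signs sum to at least $(\varepsilon|\psi_j|-|\bar g-c|)^+$. The average risk is thus at least

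$$
\tfrac14E\big(\varepsilon\Psi(X)-|\bar g(X)-c(p)|\big)^+ .\tag{17}
$$

This holds for every $J$. The losses are bounded, so the reverse Fatou lemma gives the same lower bound for the average risk of $U(p)-G$.

For (b), take $b=0$ and $p=1/2$. Then $c(p)=1/2$, and (17) equals $\varepsilon E\Psi(X)/4$.

For (c), fix a small $b>0$. Since $\beta\ge1$, we can choose $a$ so that $\varepsilon\le b/6$ and $\partial_1g_\nu\in[b/2,3b/2]$ on $Q\cup Q'$. Then $g_\nu(X)$ has a density between $2/b$ and $6/b$ on its range $[1/2,\,1/2+b/3]$. Thus (6) holds with $\gamma_0=6/b$.

For $p$ uniform on $(0,1)$, $c(p)$ has this same density. At least one of the two intervals of length $\varepsilon\Psi(X)$ adjacent to $\bar g(X)$ lies in the range. Integrating (17) over $p$ therefore gives at least $\varepsilon^2E\Psi(X)^2/(4b)$, which proves (c). ∎
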